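\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newenvironment{claimproof}{\noindent\emph{Proof of Claim~\theclaim.}}{\hfill$\lrcorner$\medskip}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\tpathedit}{\textsc{$T$-path-Editing}\xspace}
\newcommand{\runin}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{An Inclusion--Exclusion Approach to Guiding a Present-Biased Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A present-biased agent walks through an acyclic task graph and revises his plan after every step. In \tpathedit, a principal deletes and adds as few arcs as possible so that the agent reaches the goal and performs all prescribed tasks. Belova, Dementiev, Ignatiev and Sagunov (2026) gave an algorithm with running time $|L|^{\Oh(\tw)}\cdot m^{\Oh(1)}$, where $m$ is the number of arcs, $\tw$ is the treewidth and $L$ is the set of costs of paths to the goal.

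We give a short proof of this theorem in the setting of their proof: the edits must succeed however the agent breaks ties, and $|L|\ge2$. Two minimum equations per vertex describe the agent. Inclusion--exclusion turns them into a formula with one factor per vertex and one per arc, and ordinary variable elimination evaluates the formula.

We also show that both conditions are needed. The problem is NP-hard for $|L|=1$. If ties are broken by a given order of the arcs, it is W[1]-hard parameterized by treewidth even for $|L|=2$. For that rule our proof gives time $(\Delta(|L|+1))^{\Oh(\tw)}\cdot m^{\Oh(1)}$, where $\Delta$ is the maximum out-degree.
\end{abstract}

\section{Introduction}

A person with present bias weighs today's effort more heavily than tomorrow's, and so may postpone or drop a plan that looked best a day earlier. \citet{KO14} modeled this behavior as a walk in a graph of tasks. \citet{B24} added a principal, who changes the graph to steer the agent through tasks that matter to her. The main theorem of \citet{B26} says that her problem is fixed-parameter tractable in the treewidth and the number of path costs together. This paper gives a simpler proof of that theorem.

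\runin{Problem Setting.}
An instance of the model consists of a directed acyclic graph $G$, possibly with parallel arcs, nonnegative integer arc costs $w$, a start $s$, a goal $t$, and rational numbers $\beta\in(0,1]$ (the bias) and $r$ (the reward). The \emph{perceived cost} of a path $e_1e_2\dots e_k$ is
\[
w(e_1)+\beta\bigl(w(e_2)+\dots+w(e_k)\bigr).
\]
At a vertex $u\ne t$, the agent abandons the task if no $u$-$t$ path has perceived cost at most $\beta r$. Otherwise he moves along the first arc of a $u$-$t$ path of least perceived cost and decides again. A \emph{run} is a walk produced in this way until he reaches $t$ or abandons the task.

The principal has a set $A$ of additional arcs, also with costs, such that $G+A=(V,E)$ is acyclic. We describe an edited graph by its arc set $F\subseteq E$. It takes $c(F)=|E(G)\setminus F|+|A\cap F|$ edits.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{\tpathedit\\
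\textbf{Input:} $(G,w,s,t,\beta,r)$, the set $A$, and critical arcs $T\subseteq E(G)$.\\
\textbf{Task:} Minimize $c(F)$ over all \emph{solutions}, that is, sets $F\subseteq E$ such that every run from $s$ in $(V,F)$ reaches $t$ and contains $T$; or report that there is none.}}
\medskip

Several arcs may start a path of least perceived cost. With \emph{adversarial ties}, the agent may take any of them. With \emph{lexicographic ties}, he takes the earliest in a given order of the arcs. \citet{B26} introduce the model with lexicographic ties, but the appendix that proves their main theorem explicitly adopts adversarial ties. We use adversarial ties unless we say otherwise.

\runin{Model Example.}
Let $G$ have a critical arc $st$ of cost $2$ and arcs $sa$ and $at$ of costs $0$ and $4$. Let $\beta=1/2$, $r=8$ and $A=\emptyset$. Both routes have perceived cost $2$ at $s$, so the agent may miss the critical arc. The principal must delete $sa$, or $at$, or both. We record this in the polynomial $2x+x^2$, which counts solutions by their number of edits. Our algorithm computes such a polynomial.

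\runin{Parameterized complexity.}
Let $m=|E|$, let $\tw$ be the treewidth of the undirected graph underlying $G+A$, and let
\[
L=\{w(P) : P\text{ is a $v$-$t$ path in $G+A$ for some }v\in V\}.
\]
An arithmetic operation on the input numbers counts as one step. Counting bit operations instead adds a factor polynomial in the input length. See \citet{Cygan15} for tree decompositions and W[1]-hardness.

\runin{Our Contribution.}
We give a new proof of Theorem~1 of \citet{B26}.

\begin{theorem}\label{thm:main}
With adversarial ties, an optimal solution of \tpathedit can be found, or its absence reported, in $(|L|+1)^{\Oh(\tw)}\cdot m^{\Oh(1)}$ time. For $|L|\ge2$ this is $|L|^{\Oh(\tw)}\cdot m^{\Oh(1)}$.
\end{theorem}

The original proof is a dynamic program over a nice tree decomposition. Its table has seven arguments, is specified by eight conditions, and is updated separately at five types of nodes. It has to follow the set of vertices that the agent can reach, and to remember which minima have already been attained by an arc.

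Two observations remove this bookkeeping. First, one bit per vertex can record whether all runs from that vertex succeed. Appended to the perceived cost, this bit is computed by the same minimum as the cost itself. Second, the minimum of a set is a lower bound that is not strict. Hence the condition that some arc attains the minimum is a difference of two conditions on all arcs. Each arc can then be kept or dropped independently, and we obtain the closed formula~\eqref{eq:formula}. The only outside result in the proof is an algorithm that finds a tree decomposition, which the original proof also needs.

We do not prove the bound $|L|^{\Oh(\tw)}\cdot m^{\Oh(1)}$ for $|L|=1$ or for lexicographic ties, although the wording of the original statement admits both readings. Theorem~\ref{thm:hard} shows that the first is false unless $\mathsf{P}=\mathsf{NP}$ and the second is false unless $\mathsf{FPT}=\mathsf{W}[1]$. Corollary~\ref{cor:priority} handles lexicographic ties with an extra factor $\Delta^{\Oh(\tw)}$, where $\Delta$ is the maximum out-degree of $G+A$. The proof of Theorem~\ref{thm:main} uses neither result.

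\runin{Related Work.}
For $T=A=\emptyset$, the existence of a solution is the motivating subgraph problem, shown NP-complete by \citet{Tang17} and \citet{AK19}. \citet{B24} studied deletions and additions separately, and \citet{B26} combined them. The latter paper contains the only earlier proof of Theorem~\ref{thm:main} that we know. We take two ideas from it: guessing a distance and a perceived cost at each vertex, and replacing $T$ by a set of arcs to be avoided.

Our algebraic tools are also known. \citet{TD99} and \citet{DG03} factorized the noisy maximum in Bayesian networks by means of differences of products, and identity~\eqref{eq:min} is the deterministic form of their device. A related change of states is used for domination problems on tree decompositions by \citet{RBR09}. Variable elimination is classical; see \citet{Dechter96}. What we add is a description of the agent to which these tools apply directly.

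\section{Algorithm on Bounded Treewidth Graphs}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. We write $[\mathcal C]$ for $1$ if the condition $\mathcal C$ holds and for $0$ otherwise.

The case $s=t$ is trivial, so let $s\ne t$. Vertices that lie on no $s$-$t$ path of $G+A$ never affect the agent, and we discard them. If this removes $s$ or an arc of $T$, there is no solution. Otherwise fix a topological order $<$ of $G+A$. It begins with $s$ and ends with $t$. Moreover, $|V|\le m+1$ and $\tw\ge1$.

Call an arc $e=uv$ \emph{$T$-avoiding} if some arc of $T\setminus\{e\}$ has its tail $y$ in the range $u\le y<v$.

\begin{observation}\label{obs:avoid}
An $s$-$t$ path $P$ contains $T$ if and only if it has no $T$-avoiding arc.
\end{observation}
\begin{proof}
Let $f\in T$ have tail $y$. Exactly one arc $e=uv$ of $P$ satisfies $u\le y<v$. The arc $f$ satisfies these inequalities too, so $f\in P$ if and only if $e=f$.
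\end{proof}

We need one standard subroutine, variable elimination, and include its proof.

\begin{proposition}\label{prop:elim}
Let $Q$ be a set of $q$ states and $R$ a commutative ring. Suppose we are given a table $\varphi_u\colon Q\to R$ for each vertex, a table $\varphi_e\colon Q^2\to R$ for each arc, and a tree decomposition of $(V,E)$ of width $k$ with $N$ nodes. Then
\[
\sum_{\sigma\colon V\to Q}\ \prod_{u\in V}\varphi_u(\sigma(u))\prod_{e=uv\in E}\varphi_e(\sigma(u),\sigma(v))
\]
can be computed with $\Oh\bigl(q^{k+1}(N+|V|+m)\bigr)$ ring operations.
\end{proposition}
\begin{proof}
Assign each factor to one bag that contains its vertices. Give each bag $B$ the table $Q^B\to R$ that is the product of its factors. We want the sum, over all states of the vertices, of the product of these tables.

Let $B$ be the bag of a leaf and $B'$ the bag of its neighbor. The vertices of $B\setminus B'$ lie in no other bag. By distributivity, the value is unchanged if we sum the table of $B$ over their states, multiply the result into the table of $B'$, and delete the leaf. When one bag remains, we add up its table. Every table has at most $q^{k+1}$ entries.
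\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We compute the polynomial
\[
W(x)=\sum_{F\text{ is a solution}}x^{c(F)}.
\]
It is zero if there is no solution, and otherwise its lowest exponent is the optimum.

\runin{Describing the agent by two minima.}
Let $Z=\{\ell-(1-\beta)\ell' : \ell,\ell'\in L\}$. A \emph{label} is either $(\infty,\infty)$ or a pair $(d,p)$ with $d\in L$ and $p=(z,g)\in Z\times\{0,1\}$. Here $d$ will be the distance to $t$, $z$ the least perceived cost, and $g$ the bit that records success. Pairs $(z,g)$ are compared by $z$ first and then by $g$. The symbol $\infty$ exceeds all numbers and pairs, and $\min\emptyset=\infty$.

A \emph{labeling} gives each vertex $u$ a label $(d_u,p_u)$, with $d_t=0$ and $p_t=(0,1)$. It is \emph{accepting} if $d_s<\infty$ and $g_s=1$. For an arc $e=uv$ we derive two values from the label of its head. If $d_v=\infty$, let $d_e=p_e=\infty$. Otherwise let $d_e=w(e)+d_v$ and $p_e=(z_e,g_e)$, where
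\[
z_e=w(e)+\beta d_v,\qquad g_e=g_v\cdot[e\text{ is not $T$-avoiding}]\cdot[z_e\le\beta r].
\]
For $F\subseteq E$, let $F_u$ be the set of arcs of $F$ that leave $u$, and consider the equations
\begin{equation}\label{eq:bellman}
d_u=\min_{e\in F_u}d_e,\qquad p_u=\min_{e\in F_u}p_e\qquad\text{for all }u\ne t.
\end{equation}

\begin{claim}\label{cl:label}
For every $F\subseteq E$, exactly one labeling satisfies~\eqref{eq:bellman}. It is accepting if and only if $F$ is a solution.
\end{claim}
\begin{claimproof}
The equations determine $(d_u,p_u)$ from the values at later vertices. We show by backward induction that this pair is a label and that, in the graph $(V,F)$,
\begin{enumerate}
\item[(i)] $d_u$ is the distance from $u$ to $t$;
\item[(ii)] if $d_u<\infty$, then $g_u=1$ exactly when every run from $u$ reaches $t$ and uses no $T$-avoiding arc.
\end{enumerate}
This holds for $t$. For $u\ne t$, the first equation is the shortest-path recurrence, which gives (i) and $d_u\in L\cup\{\infty\}$. If $d_u=\infty$, then $p_u=\infty$ as well.

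Suppose $d_u<\infty$. For each $e=uv\in F_u$ with $d_v<\infty$, the number $z_e=d_e-(1-\beta)d_v$ lies in $Z$ and is the least perceived cost of a $u$-$t$ path starting with $e$. So $z_u\in Z$ is the least perceived cost at $u$, and the agent, unless he abandons the task, may take exactly the arcs with $z_e=z_u$. By the order on pairs, $g_u$ is the minimum of $g_e$ over these arcs. Thus $g_u=1$ exactly when $z_u\le\beta r$, none of these arcs is $T$-avoiding, and all their heads $v$ have $g_v=1$. By induction, this is (ii).

The claim follows from (i) and (ii) for $u=s$ and Observation~\ref{obs:avoid}.
\end{claimproof}

\runin{Removing the minima.}
Write $\le_0$ for $\le$, and $\le_1$ for $<$. For an element $\alpha$ and a finite subset $Y$ of either of our two ordered sets,
\begin{equation}\label{eq:min}
[\alpha=\min Y]=\sum_i(-1)^i\prod_{y\in Y}[\alpha\le_i y],
\end{equation}
where $i$ ranges over $\{0,1\}$ if $\alpha\ne\infty$, and $i=0$ if $\alpha=\infty$. Indeed, a finite $\alpha$ is the minimum exactly when it is a lower bound on $Y$ but not a strict one. For $\alpha=\infty$, both sides say that $Y$ has no finite element.

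A \emph{state} is a label together with two bits $i,j$, both zero if the label is $(\infty,\infty)$. Let $\Omega$ be the set of assignments $\sigma\colon u\mapsto(d_u,p_u,i_u,j_u)$ of states to vertices in which the labels form an accepting labeling and $i_t=j_t=0$. For $e=uv$, put
\[
\chi_e=[d_u\le_{i_u}d_e]\cdot[p_u\le_{j_u}p_e].
\]
This number depends only on $e$ and the states of its two ends.

\begin{claim}\label{cl:formula}
We have
\begin{equation}\label{eq:formula}
W(x)=\sum_{\sigma\in\Omega}\ \prod_{u\in V}(-1)^{i_u+j_u}\prod_{e\in E(G)}(x+\chi_e)\prod_{e\in A}(1+x\chi_e).
\end{equation}
\end{claim}
\begin{claimproof}
Fix $F$ and a labeling. Applying~\eqref{eq:min} to both equations at each $u\ne t$ gives
\[
[\text{the labeling satisfies \eqref{eq:bellman}}]=\prod_{u\ne t}\ \sum_{i_u,j_u}(-1)^{i_u+j_u}\prod_{e\in F_u}\chi_e.
\]
Expand the product and sum over all accepting labelings. The sets $F_u$ with $u\ne t$ partition $F$, so Claim~\ref{cl:label} yields
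\[
[F\text{ is a solution}]=\sum_{\sigma\in\Omega}\ \prod_{u\in V}(-1)^{i_u+j_u}\prod_{e\in F}\chi_e.
\]
Multiply by $x^{c(F)}$ and sum over all $F\subseteq E$. An arc of $G$ contributes $x$ if it is outside $F$ and $\chi_e$ if it is inside. An arc of $A$ contributes $1$ and $x\chi_e$, respectively. This gives~\eqref{eq:formula}.
\end{claimproof}

\runin{Running time analysis.}
The sets $L_u$ of costs of $u$-$t$ paths satisfy $L_t=\{0\}$ and $L_u=\bigcup_{e=uv\in E}(w(e)+L_v)$. Hence their union $L$ can be computed in $(|L|m)^{\Oh(1)}$ time. There are $q\le8|L|^3+1$ states.

Given $k$, the algorithm of \citet{Korhonen21} finds a tree decomposition of width at most $2k+1$, or determines that $\tw>k$, in $2^{\Oh(k)}|V|$ time. Trying $k=1,2,\dots$ gives width at most $2\tw+1$.

Now evaluate~\eqref{eq:formula} by Proposition~\ref{prop:elim} over $\mathbb Z[x]$. The conditions that define $\Omega$ concern only the state of $s$ and the state of $t$, so we enforce them by setting $\varphi_s$ and $\varphi_t$ to zero on the excluded states. Each intermediate value is a sum of at most $q^{|V|}$ products in which each factor occurs at most once. It therefore has degree at most $m$ and coefficients of absolute value at most $2^mq^{|V|}$. The total time is $q^{\Oh(\tw)}m^{\Oh(1)}=(|L|+1)^{\Oh(\tw)}m^{\Oh(1)}$.

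Finally, keeping only one of the two terms in the factor of an arc $e$ restricts $W$ to the solutions that omit $e$, or to those that contain it. We fix the arcs one at a time so that the lowest exponent is preserved. After $m$ further evaluations we have an optimal solution.
\end{proof}

\section{Parameter Landscape}

The same proof covers other rules for ties. Suppose every arc has a \emph{priority} $\pi(e)\in\{1,\dots,\rho\}$, and among tied arcs the agent takes an arbitrary one with the least value of $\pi$. Adversarial ties have $\rho=1$, and a preference for critical arcs has $\rho=2$. Lexicographic ties have $\rho=\Delta$, by numbering the arcs that leave each vertex.

\begin{corollary}\label{cor:priority}
With $\rho$ priorities, \tpathedit can be solved in $(\rho(|L|+1))^{\Oh(\tw)}\cdot m^{\Oh(1)}$ time. In particular, with lexicographic ties it can be solved in $(\Delta(|L|+1))^{\Oh(\tw)}\cdot m^{\Oh(1)}$ time.
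\end{corollary}
\begin{proof}
Let $p$ range over $Z\times\{1,\dots,\rho\}\times\{0,1\}$, ordered lexicographically, with $p_t=(0,1,1)$ and $p_e=(z_e,\pi(e),g_e)$. In Claim~\ref{cl:label}, the agent may now take the arcs that minimize $(z_e,\pi(e))$, and $g_u$ is again the minimum of $g_e$ over these arcs. The rest of the proof is unchanged, with $q\le8\rho|L|^3+1$.
\end{proof}

For example, let $\vc$ be the vertex cover number of $G+A$. Then $\tw\le\vc$, and every path has at most $2\vc$ arcs, so $|L|\le(m+1)^{2\vc}$. As $\Delta\le m$, we recover the $m^{\Oh(\vc^2)}$ bound that \citet[Theorem~2]{B26} prove separately for lexicographic ties.

\section{Hardness of \tpathedit}

This section explains the two conditions in Theorem~\ref{thm:main}. Part~(a) below concerns the case $|L|=1$, which \citet{B26} set aside as polynomial-time solvable. It is a variant of the NP-hardness of directed network diversion \citep{Curet01,CWN13}, and we give a direct reduction. Part~(b) protects arcs from deletion by parallel copies, as in \citet{B24}.

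\begin{theorem}\label{thm:hard}
\tpathedit is
\begin{enumerate}
\item[(a)] NP-hard with adversarial ties, even if $|L|=1$;
\item[(b)] W[1]-hard parameterized by $\tw$ with lexicographic ties, both for $|L|=1$ and for $|L|=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\beta=1$ and $r=0$, and give all arcs cost zero. Then $L=\{0\}$, and the tied arcs at a vertex are the outgoing arcs whose heads can reach $t$.

\runin{Adversarial ties.}
We reduce from \textsc{Hitting Set}, with sets $S_1,\dots,S_n\subseteq U$ and budget $k$. The vertices are $s=y_0,y_1,\dots,y_n,t$, the elements of $U$, and a vertex $v_{j,a}$ for each $j$ and each $a\in S_j$. The set $A$ consists of the arcs $y_{j-1}v_{j,a}$. The graph $G$ has the arcs $v_{j,a}y_j$, $v_{j,a}a$ and $at$, and the single critical arc $y_nt$. An edited graph is a solution exactly when it has an $s$-$t$ path and all such paths use $y_nt$.

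Given a hitting set $X$, add one arc $y_{j-1}v_{j,a}$ with $a\in X\cap S_j$ for each $j$, and delete $at$ for each $a\in X$. This is a solution with $n+|X|$ edits. Conversely, a solution has a path through vertices $v_{1,a_1},\dots,v_{n,a_n}$, which takes $n$ additions. For each $j$, one of the arcs $v_{j,a_j}a_j$ and $a_jt$ must be deleted. So if there are at most $n+k$ edits, the hitting set $\{a_1,\dots,a_n\}$ has at most $k$ elements.

\runin{Lexicographic ties.}
We reduce from \textsc{Multicolored Clique}, which is W[1]-hard parameterized by the number $k\ge2$ of color classes \citep{Cygan15}. Identify each class with $\{1,\dots,n\}$, and assume that every two classes are joined by an edge. The budget is $K=k(n+1)+\binom k2$. We use two kinds of gadgets, each with an entry and an exit.
\begin{itemize}
\item Each class $i$ has two \emph{selectors}, with entries $u_i$ and $\bar u_i$. A selector consists of internally disjoint paths $P_1,\dots,P_n$ from its entry to its exit. The path $P_a$ has $n+1-a$ arcs, all in $A$, and its first arc has rank $2a$.
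\item Each pair $i<j$ has a \emph{verifier}. For every edge between $a$ in class $i$ and $b$ in class $j$, the verifier has a vertex $y$, an arc of $G$ from its entry to $y$, and an arc of $A$ from $y$ to its exit. In addition, $G$ has $K+1$ parallel \emph{test arcs} to $y$ from each of $u_i,\bar u_i,u_j,\bar u_j$. Their ranks are $2a+1$, $2(n+1-a)+1$, $2b+1$ and $2(n+1-b)+1$, respectively.
\end{itemize}
Place the gadgets in a row, selectors first, and join each exit to the next entry by a critical arc. Let $s$ be the first entry and $t$ the last exit. Give all remaining arcs rank $0$, and fix any order of the arcs by nondecreasing rank. Without the test arcs the graph is series-parallel. Each test arc starts at one of the $2k$ selector entries, so $\tw\le2k+2$.

Suppose $a_1,\dots,a_k$ is a clique. Add $P_{a_i}$ at $u_i$ and $P_{n+1-a_i}$ at $\bar u_i$. In each verifier, add the arc that leaves the vertex of the clique edge. These are $K$ edits. The vertices $y$ of all other edges cannot reach $t$. So at each selector, every test arc whose head can reach $t$ ranks just after the added path. The agent therefore crosses all gadgets and all critical arcs.

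Conversely, take a solution with at most $K$ edits. A test arc skips the critical arc after its selector, so the agent uses none and crosses every gadget. Say he takes $P_{a_i}$ at $u_i$ and $P_{\bar a_i}$ at $\bar u_i$. Let $y$ be the vertex he visits in the verifier for $i<j$, and let $ab$ be its edge. Each bundle of test arcs to $y$ keeps an arc, and $y$ can reach $t$. Since the agent took none of these arcs,
\[
a_i\le a\qquad\text{and}\qquad\bar a_i\le n+1-a.
\]
Thus the two selectors of class $i$ need $(n+1-a_i)+(n+1-\bar a_i)\ge n+1$ additions, with equality only if $a_i=a$. The same holds for class $j$ and $b$. Every verifier needs an addition too, so the budget forces equality for all classes. Hence $a_ia_j$ is an edge for all $i<j$.

To obtain $|L|=2$, put an arc $st$ of cost $1$ into $G$. The agent never takes it, since its perceived cost exceeds $\beta r$. The bound on $\tw$ still holds because $s$ is a selector entry.
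\end{proof}

\section{Conclusion}

With adversarial ties, the solutions of \tpathedit are counted by one signed sum of products over the task graph, and the treewidth algorithm is the evaluation of that sum. With lexicographic ties the same argument needs $\Delta$ times as many states, and no algorithm is fixed-parameter tractable in $\tw$ and $|L|$ alone unless $\mathsf{FPT}=\mathsf{W}[1]$. Our formula uses $\Oh(|L|^3)$ states per vertex. We do not know whether this exponent can be lowered.

\end{document}
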